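\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\ind{{\mathbb I}}
\def\cC{{\mathcal C}}
\def\eps{\varepsilon}
\def\Var{\operatorname{Var}}
\def\Poi{\operatorname{Poi}}

\title{The Variance Barrier:\\ Optimal Entropy Estimation from $m$ Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many entropy estimators average a scale equivariant function of the $m$ nearest neighbors of each sample. Their asymptotic bias is a universal constant and can be subtracted. We ask which of them has the least variance, and whether it needs the directions to the neighbors. The asymptotic variance exceeds the efficiency bound by a second universal constant, which we show cannot be removed. In fixed dimension $d$ its infimum is asymptotic to $1/(2^{d+1}m)$, at least $2^d$ times smaller than for the Kozachenko--Leonenko estimator. In high dimension, with $m=\mu^{d/2}$ and under a mild moment restriction, we find its exact exponential order for every $\mu>1$. The directions are ancillary, and they are useless for $\mu<4/3$. Beyond this threshold they give an exponential gain: at $\mu=7/4$ the least excess variance is $(2+o(1))/m$ from distances alone, and $m^{-2+o(1)}$ with directions.
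\end{abstract}

\section{Introduction}

Independence tests, feature selection and many methods of unsupervised learning require an estimate of the differential entropy $H(f)$ from i.i.d.\ samples. The standard tool is the Kozachenko--Leonenko (KL) estimator \cite{KL87}, which averages the logarithm of a nearest neighbor distance. Several later estimators also use the shape of the neighborhood \cite{GVG15,LoP16,LSB18}. Gao, Oh and Viswanath \cite{GOV16} placed such methods in one family. They argued that a local density fit with a nearest neighbor bandwidth has an asymptotic bias that does not depend on $f$, whatever the kernel and the degree of the fit. Once this constant is subtracted, the asymptotic bias no longer distinguishes between members of the family. The variance does, and it is natural to ask how small it can be.

Only particular estimators seem to have been studied. The efficiency bound for $n$ times the variance is $\Var\log f(X)$, and it is attained when the number of neighbors diverges \cite{BSY19}. The KL estimator with one neighbor exceeds it by a constant that does not depend on $f$ \cite{PY13,DF17}. For the $k$-th neighbor, \cite[Section 3.4]{BSY19} gives a heuristic formula for the excess, with tabulated values of roughly $2/k$ in dimensions $1$ to $10$. We know of no lower bound for the whole family, and of no member shown to do substantially better.

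There is even a reason to expect KL to be optimal. By \cite[Lemma 3.1]{GOV16}, the directions to the $m$ nearest neighbors are asymptotically uniform and independent of the distances. In that limit the $m$-th distance is sufficient for the local density, so using anything else increases the variance of each summand. This argument ignores the overlap between neighborhoods. A quantity that is pure noise at one sample can cancel the errors made at the samples around it, and we determine how far this cancellation can go.

\medskip\noindent{\bf Main Results}:
\begin{enumerate}
\item {\bf Universality.} Every estimator in the family is asymptotically normal with variance $\Var\log f(X)+\tau$, where $\tau$ does not depend on $f$. This preliminary step rests on \cite{PY13}.
\item {\bf The barrier.} For each $m$ and $d$, the excess $\tau$ is bounded away from zero over the whole family. As $m\to\infty$ its infimum is asymptotic to $1/(2^{d+1}m)$. KL and its convex combinations cannot go below $(1-o(1))/(2m)$.
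\item {\bf High dimensions.} For $m=\mu^{d/2}$ we compute the exponential order of the infimum, over summands of at most polynomial variance. It has eight phases, six of which are governed by cliques with two to seven vertices.
\item {\bf Directions.} In the same setting, distances alone give exactly $(2+o(1))/m$ for $\mu<16/9$. Directions give no first order gain for $\mu<4/3$, and an exponential gain for $4/3<\mu<16/9$.
\end{enumerate}
Sections \ref{sec:scores} to \ref{sec:dir} state these results in turn. Section \ref{sec:disc} discusses related work and limitations, and the proofs follow.

\section{Nearest neighbor scores and universality}\label{sec:scores}

Let $B$ be the unit ball of $\R^d$ and $V_d$ its volume. We write $dy$ for Lebesgue measure {\em divided by $V_d$}, so that a ball of radius $r$ has measure $r^d$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of products of $dy$, and $|\cdot|$ is the Euclidean norm. The density $f$ and its entropy refer to ordinary Lebesgue measure. Under $\P_\lambda$, let $\eta$ be a Poisson process of intensity $\lambda\,dy$, with points $Z_1,Z_2,\dots$ listed by increasing norm. Functions of $(Z_1,\dots,Z_m)$ are also regarded as functions of $\eta$.

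A {\em score} is a measurable function $\phi:(\R^d)^m\to\R$ that is invariant under orthogonal maps and satisfies
\[
\phi(tz)=\phi(z)+d\log t\quad(t>0),\qquad \E_1\phi^2<\infty .
\]
It is {\em radial} if it depends only on $|z_1|,\dots,|z_m|$. Given i.i.d.\ samples $X_1,\dots,X_n$, let $Z_{j,i}$ be the vector from $X_i$ to its $j$-th nearest neighbor. The estimator is
\[
\widehat H_\phi=\frac1n\sum_{i=1}^n\phi(Z_{1,i},\dots,Z_{m,i})+\log(nV_d)-\E_1\phi .
\]
The last term is the universal bias. The KL estimator has $\phi=d\log|z_k|$, and the weighted estimators of \cite{BSY19} are affine combinations of these. The local likelihood estimators of \cite{GOV16} with a radial kernel and a fixed truncation level $m$ are also of this form, whenever their summand is square integrable.

For a function $F$ of $\eta$, let $D_yF(\eta)=F(\eta\cup\{y\})-F(\eta)$, with iterates $D^q_{y_1,\dots,y_q}$. Suppose $F$ is evaluated around every point of $\eta$ and the results are added. Inserting a point at the origin changes this total by
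\[
\Delta F(\eta)=F(\eta)+\sum_{x\in\eta}(D_{-x}F)\big((\eta\setminus\{x\})-x\big),
\]
the add-one cost of \cite{PY01}. Define
\begin{equation}\label{eq:tau}
\tau_\lambda(F)=\sum_{q\ge1}\frac{\lambda^q}{(q+1)!}\|g_q\|^2,\qquad g_q(y_1,\dots,y_q)=\E_\lambda D^q_{y_1,\dots,y_q}\Delta F .
\end{equation}
A score satisfies $\Delta\phi(t\eta)=\Delta\phi(\eta)+d\log t$. Hence $\tau_\lambda(\phi)$ does not depend on $\lambda$, and we call it the {\em excess variance} $\tau(\phi)$.

\begin{thm}\label{thm:clt}
Let $f$ be supported on a convex body, bounded away from $0$ and $\infty$ there, and continuous almost everywhere. For every score $\phi$ we have $\tau(\phi)<\infty$ and, as $n\to\infty$,
\[
\E\widehat H_\phi\to H(f),\qquad n\Var\widehat H_\phi\to\Var\log f(X_1)+\tau(\phi).
\]
Moreover $\sqrt n(\widehat H_\phi-\E\widehat H_\phi)$ converges to the centered normal law with this variance.
\end{thm}

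The ranking of scores by variance is therefore the same for all these densities. The classical estimators provide a benchmark.

\begin{propo}\label{pro:kl}
If $\phi=\sum_{k\le m}w_k\,d\log|z_k|$ with $w_k\ge0$ and $\sum w_k=1$, then in every dimension $\tau(\phi)\ge(1-m^{-1/2})^2/(2m)$.
\end{propo}

\section{The variance barrier}\label{sec:barrier}

Let $\tau^*(m,d)$ be the infimum of $\tau$ over all scores, and $\tau^{\rm rad}(m,d)$ the infimum over radial scores. Let $O_y$ be the open ball with diameter $[0,y]$, and put
\[
R=\sup\{|y|:\eta(O_y)\le m\},\qquad T=R^d .
\]

\begin{thm}\label{thm:barrier}
For all $m,d\ge1$ we have $\tau^*(m,d)\ge1/(3\E_1T)>0$. For fixed $d$ and $m\to\infty$ we have $\E_1T\sim2^dm$ and
\[
\lim_{m\to\infty}m\,\tau^*(m,d)=\lim_{m\to\infty}m\,\tau^{\rm rad}(m,d)=\frac1{2^{d+1}} .
\]
\end{thm}

Thus no choice of kernel, local model or weights makes a fixed number of neighbors efficient. On the other hand, for large $m$ the best scores match the variance of KL with at least $2^d$ times fewer neighbors. The scores that approach the limit are weighted KL scores with an added correction that is a sum over pairs of neighbors.

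\medskip\noindent{\bf The main tool}: the lower bounds come from an information inequality for $\Delta\phi$. This variable is an unbiased estimator of $-\log\lambda$, up to a constant. It can be computed by exploring $\eta$ outward from the origin and stopping at volume $T$. It must therefore fluctuate, and a definite part of its fluctuation survives in \eqref{eq:tau}.

\begin{lemma}\label{lem:info}
Let $t_0\ge0$ and $\widetilde T=\max(T,t_0)$. Every score satisfies
\[
\tau(\phi)\Big(2\,\E_1\widetilde T+\int\E_1|D_y\widetilde T|\,dy\Big)\ge1 .
\]
\end{lemma}

\section{The barrier in high dimensions}\label{sec:high}

Theorem \ref{thm:barrier} does not say how many neighbors are needed before the gain appears. Fix $\mu>1$ and $K\ge0$, and let $d\to\infty$ with $m=\lceil\mu^{d/2}\rceil$. Write $\tau_K^*$ and $\tau_K^{\rm rad}$ for the two infima restricted to scores with $\Var_1\phi\le m^K$. For comparison, the score $d\log|z_m|$ has variance about $1/m$, and the scores we construct have variance tending to zero. The answers do not depend on $K$. Put
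\[
\Theta_q=(q+1)\Big(\frac\mu2\Big)^q,\qquad
\Theta_{\rm pair}=\begin{cases}\mu^2,&\mu\le2,\\4(\mu-1),&\mu\ge2,\end{cases}\qquad
\Theta=\min\Big\{\sup_{q\ge1}\Theta_q,\ \Theta_{\rm pair}\Big\}.
\]

\begin{thm}\label{thm:high}
For every $\mu>1$ we have $\tau_K^*(m,d)=\Theta^{-d/2+o(d)}$.
\end{thm}

To interpret the formula, join two points when they lie within the typical $m$-th neighbor distance. Up to subexponential factors, $\Theta_q^{d/2}$ is the expected number of cliques with $q+1$ vertices through a given point, and $\Theta_{\rm pair}^{d/2}$ is the expected number of points within two steps of it. Table \ref{tab} lists the phases. In the last one, $\Theta^{d/2}$ is about $2^dm(1-1/\mu)^{d/2}$, which connects with Theorem \ref{thm:barrier}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cccccccc}
$\mu$&$(1,\frac43]$&$[\frac43,\frac32]$&$[\frac32,\frac85]$&$[\frac85,\frac53]$&$[\frac53,\frac{12}7]$&$[\frac{12}7,\mu_*]$&$[\mu_*,2]$&$[2,\infty)$\\\hline
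$\Theta$&$\mu$&$\frac34\mu^2$&$\frac12\mu^3$&$\frac5{16}\mu^4$&$\frac3{16}\mu^5$&$\frac7{64}\mu^6$&$\mu^2$&$4(\mu-1)$\\
clique size&2&3&4&5&6&7&--&--
\end{tabular}
\caption{The eight phases. Here $\mu_*=(64/7)^{1/4}\approx1.739$.}\label{tab}
\end{table}

\section{When do directions help?}\label{sec:dir}

\begin{thm}\label{thm:dir}
In the setting of Section \ref{sec:high}, $m\,\tau_K^*(m,d)\to2$ if $\mu<4/3$, and $m\,\tau_K^{\rm rad}(m,d)\to2$ if $\mu<16/9$. Both limits are approached by convex combinations of KL scores.
\end{thm}

Since $\Theta>\mu$ for $\mu>4/3$, the first threshold is sharp. Throughout $4/3<\mu<16/9$, scores that use directions are exponentially better than all radial ones. Since $\mu_*<7/4<16/9$, the choice $\mu=7/4$ gives
\[
\tau_K^{\rm rad}=\frac{2+o(1)}m,\qquad\tau_K^*=m^{-2+o(1)} .
\]
Directions therefore matter in an intermediate range. With few neighbors they give no first order gain, and by Theorem \ref{thm:barrier} the same holds with very many.

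The gain comes from control variates. Heuristically, the excess variance of KL in high dimension is caused by fluctuations in the number of edges of the graph above. The fraction of pairs of neighbors of a point that are themselves adjacent has a known mean, whatever the density. Its average over the sample tracks the edge fluctuations accurately once triangles outnumber edges, which happens at $\mu=4/3$. The noise left by the triangles can then be removed with tetrahedra, and so on.

\section{Discussion}\label{sec:disc}

\subsection{Spacings and nearest neighbor statistics}
Optimizing a local statistic is classical for tests of uniformity on the line. For example, Cressie \cite{Cre79} compares sums of functions of one higher order spacing. Limit theorems for multivariate analogues appear in \cite{BPY09,PY13}. Here the optimization is over functions of the entire neighborhood. The weights in \cite{BSY19} have a different purpose, which is to cancel lower order bias terms.

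\subsection{Lower bounds for Poisson functionals}
Variance lower bounds for a given geometric functional are developed in \cite{PY01,LPS16,ST22}, the last two by Fock space methods. They require a nondegeneracy property of that functional, whereas we need a sharp bound that is uniform over a class. Lemma \ref{lem:info} borrows the idea of the sequential information inequality of Wolfowitz \cite{Wol47}. Likelihood ratios on scale equivariant stopping sets were used by Zuyev \cite{Zuy99}. The test functions in Section \ref{sec:low} are in the spirit of Bhattacharyya's bounds \cite{Bha46}, and the clique tests are related to the signed triangles of \cite{BDER16}.

\subsection{Scope and open questions}
We let $n\to\infty$ first and study fluctuations about the mean. We give no rate for the remaining bias, which can dominate the mean squared error. In particular, Theorems \ref{thm:high} and \ref{thm:dir} describe what the neighborhoods permit in the limit, and are not recommendations for moderate samples. We do not know whether their moment restriction can be dropped, or whether $16/9$ is the true threshold for radial scores. The same questions can be asked for the R\'enyi functionals of \cite{GOV17}.

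\section{Proofs}

We use three standard facts \cite[Chapters 4, 18 and 19]{LP17}. The first is the Mecke formula $\E_\lambda\sum_{x\in\eta}h(x,\eta\setminus\{x\})=\lambda\int\E_\lambda h(x,\eta)\,dx$. The second is the Fock space identity
\begin{equation}\label{eq:fock}
\operatorname{Cov}_\lambda(F,G)=\sum_{q\ge1}\frac{\lambda^q}{q!}\langle\E_\lambda D^qF,\E_\lambda D^qG\rangle\qquad(F,G\in L^2).
\end{equation}
It shows that $\sqrt{\tau_\lambda}$ is a seminorm with $\tau_\lambda(F)\le\E_\lambda(\Delta F)^2$. The third concerns $F\in L^2$ that depends only on the points in a bounded set. If $a_q=\E_\lambda D^qF$ and $h$ is bounded, the mean of $F$ under the intensity $(\lambda+h)\,dy$ is
\begin{equation}\label{eq:perturb}
\sum_{q\ge0}\frac1{q!}\int a_q\,h^{\otimes q}.\qquad\text{In particular,}\quad\int a_q=\partial_\lambda^q\,\E_\lambda F .
\end{equation}
We call the $a_q$ the {\em kernels} of $F$.

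\subsection{The add-one cost}

If $F$ is a function of $Z_1,\dots,Z_m$, then
\begin{equation}\label{eq:crude}
\E_\lambda(\Delta F)^2\le(1+2\cdot5^dm)\,\E_\lambda\big[F^2(1+m+\lambda|Z_m|^d)\big].
\end{equation}
Indeed, $\R^d$ is covered by $5^d$ cones of angular diameter less than $\pi/3$. In each cone at most $m$ points can have the origin among their $m$ nearest neighbors (Stone's argument; see \cite{BD15}). Apply Cauchy--Schwarz to $F(\eta)$ and to the new and old values at these points. By the Mecke formula, the sums of squares of the new and old values have means $m\E_\lambda F^2$ and $\lambda\E_\lambda[F^2|Z_m|^d]$.

For a symmetric function $a$ of $q$ points and a function $a'$ of $q+1$ points, put $y_0=0$ and
\[
Sa(y_1,\dots,y_q)=\sum_{i=0}^qa\big((y_j-y_i)_{j\ne i}\big),\qquad
\Pi a'(y_1,\dots,y_q)=\int a'(y_0-x,\dots,y_q-x)\,dx .
\]
Changes of variables give
\begin{equation}\label{eq:norms}
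\|Sa\|\le(q+1)\|a\|,\qquad\|\Pi a'\|^2=\iint a'(y)a'(y-x)\,dy\,dx,
\end{equation}
where $x$ is subtracted from every point of $y$. Let $\ell=\Pi\ind_{B^2}$, so that $\ell(y)$ is the measure of $B\cap(B+y)$. Then $\int\ell=1$ and $\ell(y)\le(1-|y|^2/4)_+^{d/2}$.

Call $F\in L^2$ {\em local} if it is a function of $Z_1,\dots,Z_m$ and also a function of $\eta\cap B$. Its kernels vanish outside $B^q$.

\begin{lemma}\label{lem:kernel}
For local $F$, the functions in \eqref{eq:tau} are $g_q=Sa_q+\lambda\Pi a_{q+1}$.
\end{lemma}
\begin{proof}
Put $h(x,\eta)=(D_{-x}F)(\eta-x)$. By induction on $q$,
\[
D^q_{y_1,\dots,y_q}\sum_{x\in\eta}h(x,\eta\setminus\{x\})=\sum_{x\in\eta}D^q_{y_1,\dots,y_q}h(x,\eta\setminus\{x\})+\sum_{i=1}^qD^{q-1}_{(y_j)_{1\le j\le q,\,j\ne i}}h(y_i,\eta).
\]
By the Mecke formula and stationarity, the first sum has mean $\lambda\Pi a_{q+1}$. The second gives the terms $i\ge1$ of $Sa_q$. The term $F(\eta)$ of $\Delta F$ gives $i=0$.
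\end{proof}

\subsection{Building scores from a single scale}\label{sec:build}

Let $N=\eta(B)$. Let $F$ be a bounded, orthogonally invariant function of $\eta\cap B$ with $F=1$ if $N=0$ and $F=0$ if $N\ge m$. Then $F$ is local, and
\begin{equation}\label{eq:scale}
\phi(\eta)=\int_0^\infty\big[F(v^{-1/d}\eta)-\ind\{v\le1\}\big]\frac{dv}v
\end{equation}
is a score. Indeed, it equals $d\log|Z_1|$ plus the integral of $F(v^{-1/d}\eta)\,dv/v$ over $|Z_1|^d\le v<|Z_m|^d$, and that integral is scale invariant and square integrable.

Under $\P_m$ the process $v^{-1/d}\eta$ has intensity $mv$. Let $g_q^{F,\lambda}$ be the functions \eqref{eq:tau} for $F$ under $\P_\lambda$. Those for $\phi$ under $\P_m$ are then
\begin{equation}\label{eq:mix}
g_q^\phi(y)=\int_0^\infty g_q^{F,mv}(v^{-1/d}y)\frac{dv}v .
\end{equation}
The interchange is valid because, by \eqref{eq:crude}, the add-one cost of the bracket in \eqref{eq:scale} has $L^2$ norm $O(\sqrt v)$ at zero and decays exponentially at infinity. Minkowski's inequality gives
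\begin{equation}\label{eq:mink}
\sqrt{\tau(\phi)}\le\int_0^\infty\sqrt{\tau_\lambda(F)}\,\frac{d\lambda}\lambda,\qquad
\sqrt{\Var\phi}\le\int_0^\infty\sqrt{\Var_\lambda F}\,\frac{d\lambda}\lambda .
\end{equation}
The first inequality also holds with both sums \eqref{eq:tau} restricted to $q\ge2$.

We next describe the functions $F$ to be used. Let $\cC$ consist of the functions $C(\lambda)=\E\,c(\Poi(\lambda))$, indexed by large $m$, with the following two properties. The sequence $c$ is supported in $[\eps m,(1-\eps)m]$ for some fixed $\eps>0$. Its forward differences satisfy $\sup|\nabla^rc|=O(m^{-r})$ for each $r\ge0$. The class $\cC$ is a vector space. It is closed under $C\mapsto mC'$ and $C\mapsto(\lambda/m)C$, which correspond to the sequences $m\nabla c(k)$ and $(k/m)c(k-1)$.

A {\em base term} is $F=c_0(N)$, where $c_0(0)=1$, $c_0(k)=0$ for $k\ge m$, and $A(\lambda)=\E_\lambda c_0(N)$ satisfies $mA'\in\cC$. Its kernels are $A^{(q)}(\lambda)\ind_{B^q}$. Its score is the weighted KL score with weights $c_0(k-1)-c_0(k)$.

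A bounded symmetric function $b$ on $B^j$ is {\em degenerate} if its integral in each variable vanishes. For such $b$ and $C\in\cC$, define the {\em correction}
\[
U[C,b]=m^{-j}\,c(N-j)\sum_{\{x_1,\dots,x_j\}\subset\eta\cap B}b(x_1,\dots,x_j).
\]
For large $m$ it vanishes if $N=0$ or $N\ge m$. By the Mecke formula and degeneracy, its mean under $(\lambda+h)\,dy$ is $m^{-j}C(\lambda+\int_Bh)\int b\,h^{\otimes j}/j!$. By \eqref{eq:perturb}, its kernels vanish for $q<j$ and otherwise equal
\begin{equation}\label{eq:U}
a_q(y)=m^{-j}C^{(q-j)}(\lambda)\sum_{I\subset[q],\,|I|=j}b(y_I),\qquad y\in B^q .
\end{equation}

\begin{lemma}\label{lem:cost}
Fix $C\in\cC$ and positive integers $L$ and $i,j\le q_0$. Let $b$ be bounded and symmetric on $B^i$. Suppose that for $q\ge q_0$ the function $a_q$ is supported in $B^q$ and satisfies
\[
|a_q(y)|\le Lq^L\,m^{-j}|C^{(q-j)}(\lambda)|\sum_{I\subset[q],\,|I|=i}|b(y_I)| .
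\]
Then, with constants that do not depend on $m$, $d$ or $b$,
\begin{align*}
\int_0^\infty\Big(\sum_{q\ge q_0}(q+1)\frac{\lambda^q}{q!}\|a_q\|^2\Big)^{1/2}\frac{d\lambda}\lambda&=O\big(m^{-q_0/2}\|b\|\big),\\
\int_0^\infty\Big(\sum_{q\ge q_0}\frac{\lambda^{q+1}}{q!}\|\Pi a_q\|^2\Big)^{1/2}\frac{d\lambda}\lambda&=O\big(m^{(1-q_0)/2}\,\|\Pi|b|\,\|\big).
\end{align*}
\end{lemma}

We say that such a family has {\em profile $b$ from level $q_0$}. By Lemma \ref{lem:kernel} and \eqref{eq:norms}, the two integrals bound the contributions of the terms $Sa_q$ and $\lambda\Pi a_q$ to the first integral in \eqref{eq:mink}. The first also bounds the contribution to the second integral in \eqref{eq:mink}. A base term has profile $\ind_B$, with $j=1$.

\begin{proof}
By \eqref{eq:norms} and $\ell\le1$, the function $|b(y_I)|\ind_{B^q}$ has norm $\|b\|$, and its image under $\Pi$ has norm at most $\|\Pi|b|\,\|$. It remains to estimate the scalar factors. Let $\pi(\lambda)=\P_\lambda(\eps m/2\le N\le m)$, and let $(s)_r$ be the falling factorial. Identity \eqref{eq:fock} for $\nabla^rc(N)$ gives
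\[
\sum_s(s)_r\frac{\lambda^s}{s!}C^{(s)}(\lambda)^2=\lambda^r\,\E_\lambda(\nabla^rc(N))^2=O\big((\lambda/m^2)^r\pi(\lambda)\big).
\]
On the range $s=q-j\ge q_0-j$, any fixed power of $q$ is bounded by a finite linear combination of the $(s)_r$ with $r\ge q_0-j$. So for each $L_1$ there is $L_2$ with
\[
\sum_{q\ge q_0}q^{L_1}\frac{\lambda^q}{q!}m^{-2j}C^{(q-j)}(\lambda)^2=O\big(m^{-q_0}(1+\lambda/m)^{L_2}\pi(\lambda)\big).
\]
Markov's inequality gives $\pi(\lambda)\le2\lambda/(\eps m)$, and Chernoff's gives $\pi(\lambda)\le e^{-\lambda/8}$ for $\lambda\ge2m$. Hence $\int(1+\lambda/m)^{L_2+1}\sqrt{\pi(\lambda)}\,d\lambda/\lambda=O(1)$, and both bounds follow.
\end{proof}

\subsection{Proof of Proposition \ref{pro:kl}}

The score is \eqref{eq:scale} with $F=\sum_kw_k\ind\{N<k\}$. Here $A(\lambda)=\E_\lambda F=\P(\Gamma>\lambda)$, where $\Gamma$ is the mixture of Gamma$(k)$ laws with weights $w_k$. Lemma \ref{lem:kernel} and \eqref{eq:mix} give
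\begin{equation}\label{eq:g1}
m\,g_1^\phi(y)=\int_0^\infty\big[2mA'(mv)\ind_B+vm^2A''(mv)\ell\big](v^{-1/d}y)\frac{dv}v .
\end{equation}
Let $\Lambda(v)=\int_{|y|^d\le1/v}\ell$. It is nonincreasing and at most $1$, so $(v\Lambda)'\le1$. Integrate \eqref{eq:g1} over $B$, and then integrate by parts in $v$:
\[
-m\langle g_1^\phi,\ind_B\rangle=\E\big[2\min(1,m/\Gamma)-(v\Lambda)'(\Gamma/m)\big]\ge1-2\,\E(\Gamma/m-1)_+\ge1-m^{-1/2}.
\]
The last step uses that $\Gamma$ is stochastically dominated by Gamma$(m)$. Finally $\tau(\phi)\ge\frac m2\langle g_1^\phi,\ind_B\rangle^2$. \qed

\section{Proof of Lemma \ref{lem:info}}\label{sec:info}

Take a finite $\eps$-net of the unit sphere. Every $O_y$ with $|y|=s$ contains a ball of radius $(1-\eps)s/2$ centered at $se/2$ for some $e$ in the net. Hence
\begin{equation}\label{eq:tail}
\P\big(\Poi(2^{-d}t)\le m\big)\le\P_1(T\ge t)\le L_{\eps,d}\,\P\big(\Poi((1-\eps)^d2^{-d}t)\le m\big).
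\end{equation}
In particular $T$ has an exponential tail.

Let $(\mathcal F_t)$ be the right continuous filtration generated by the points with $|x|^d\le t$. Let $N_t$ be their number and $M_t=N_t-t$. The balls $O_y$ increase along rays, and $y\mapsto\eta(O_y)$ is lower semicontinuous. So $R\ge s$ exactly when $\eta(O_y)\le m$ for some $|y|=s$, an event that depends only on the points with $|x|<s$. Thus $T$ and $\widetilde T$ are stopping times, and neither increases when a point is added.

We claim that $\Delta\phi$ is $\mathcal F_T$-measurable. Clearly $|Z_m|\le R$. A point $x\in\eta$ acquires the origin as one of its $m$ nearest neighbors when $\eta(O_{2x})\le m$. This is impossible if $2|x|>R$, and otherwise it is decided by the points within radius $R$. For such a point let $\rho$ be its old $m$-th neighbor distance. The open ball of radius $\rho$ about $x$ contains $m$ points of $\eta$, and it contains $O_y$ for $y=x+\rho x/|x|$. Hence $|x|+\rho\le R$, so both its old and new neighbors lie within radius $R$. This proves the claim.

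Put $u=M_{\widetilde T}$. By optional stopping, $\E_1u=0$ and $\E_1u^2=\E_1\widetilde T$. On $\mathcal F_{\widetilde T}$, the density of $\P_\lambda$ with respect to $\P_1$ is $\lambda^{N_{\widetilde T}}e^{-(\lambda-1)\widetilde T}$. Both $\widetilde T$ and $N_{\widetilde T}$ have exponential tails, and $\Delta\phi\in L^2$ by \eqref{eq:crude}. We may therefore differentiate $\E_\lambda\Delta\phi=\E_1\Delta\phi-\log\lambda$ at $\lambda=1$, which gives $\E_1[u\,\Delta\phi]=-1$. By \eqref{eq:fock} and Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
1\le\tau(\phi)\sum_{q\ge1}\frac{q+1}{q!}\|\E_1D^qu\|^2=\tau(\phi)\Big(\E_1u^2+\int\E_1(D_yu)^2\,dy\Big).
\end{equation}

Let $\widetilde T_y=\widetilde T(\eta\cup\{y\})$, a stopping time with $\widetilde T_y\le\widetilde T$. The events $\{\widetilde T\ge|y|^d\}$ and $\{\widetilde T_y\ge|y|^d\}$ coincide. Off this event $\widetilde T_y=\widetilde T$ and $D_yu=0$. On it, $D_yu=1-(M_{\widetilde T}-M_{\widetilde T_y})$. Optional stopping gives
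\[
\E_1(D_yu)^2=\P_1(\widetilde T\ge|y|^d)+\E_1(\widetilde T-\widetilde T_y).
\]
Integrate over $y$ and substitute in \eqref{eq:cs}. \qed

\section{Proof of Theorem \ref{thm:clt}}

For a function $\xi$ on $(\R^d)^m$, write $\xi_i=\xi((nV_d)^{1/d}(Z_{1,i},\dots,Z_{m,i}))$. Then $\widehat H_\phi=n^{-1}\sum_i\phi_i-\E_1\phi$.

Suppose first that $\xi$ is bounded, continuous and orthogonally invariant. We use \cite[Theorem 3.2]{PY13}, which covers our densities because convex bodies are locally conic. It states that $n^{-1/2}\sum_i(\xi_i-\E\xi_i)$ is asymptotically normal, with variance converging to that of the limit,
\[
\sigma^2(\xi)=\E\,v_\xi(f(X_1))-\big(\E\,\delta_\xi(f(X_1))\big)^2 .
\]
By the Mecke formula, the constants there are $\delta_\xi(\lambda)=\E_\lambda\Delta\xi$ and $v_\xi(\lambda)=\lim_{r\to\infty}\Var_\lambda(G_r)/(\lambda r^d)$, where $G_r=\sum_{x\in\eta\cap rB}\xi((\eta\setminus\{x\})-x)$.

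The variable $D_xG_r$ is bounded. By Section \ref{sec:info} it equals $\ind\{|x|\le r\}\Delta\xi(\eta-x)$, unless $R(\eta-x)\ge\big||x|-r\big|$. By \eqref{eq:tail}, these exceptions contribute $o(r^d)$ to
\[
\Var_\lambda G_r=\lambda\int\sum_{q\ge0}\frac{\lambda^q}{(q+1)!}\|\E_\lambda D^qD_xG_r\|^2\,dx .
\]
Hence $v_\xi(\lambda)=\delta_\xi(\lambda)^2+\tau_\lambda(\xi)$, and
\begin{equation}\label{eq:sigma}
\sigma^2(\xi)=\Var\delta_\xi(f(X_1))+\E\,\tau_{f(X_1)}(\xi).
\end{equation}

We extend this to $\phi$ by approximation. Given $X_1=x$, the rescaled neighbor vectors have the following density on $|z_1|<\dots<|z_m|$:
\[
\frac{(n-1)_m}{n^m}\prod_{j=1}^mf\big(x+(nV_d)^{-1/d}z_j\big)\,(1-p)^{n-1-m}.
\]
Here $p$ is the $f$-mass of the $m$-th neighbor ball. By our assumptions, $np$ lies between two positive constant multiples of $|z_m|^d$. So for large $n$ the density is at most $Le^{-2\gamma|z_m|^d}$, where $\gamma>0$ may be taken with $2\gamma\le f$ on the support. For almost every $x$ it converges to the density under $\P_{f(x)}$. Since $\E_\lambda\phi=\E_1\phi-\log\lambda$, dominated convergence gives $\E\widehat H_\phi\to H(f)$.

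Now resample $X_n$. At most $1+2\cdot5^dm$ summands change. Summand $i$ can change only if $i=n$, or $X_n$ was one of its neighbors, or the new point falls in its neighbor ball. The Efron--Stein inequality therefore gives, for every measurable $\xi$,
\[
\frac1n\Var\sum_i\xi_i\le L'\,\E\big[\xi_1^2(1+m+np)\big]\le L''\,\E_\gamma\xi^2 .
\]
By \eqref{eq:crude}, $\E_\lambda(\Delta\xi)^2$ has the same bound, uniformly for $\lambda$ in the range of $f$ on its support. Bounded continuous invariant functions approximate $\phi$ in $L^2(\P_\gamma)$. So the variance limit, the normal limit and \eqref{eq:sigma} all pass to $\phi$. Finally $\delta_\phi(\lambda)=\delta_\phi(1)-\log\lambda$ and $\tau_\lambda(\phi)=\tau(\phi)$. \qed

\section{Proof of Theorem \ref{thm:barrier}}

\subsection{Lower bounds}
Scaling gives $\E_\lambda\min(T,t)=\E_1\min(T/\lambda,t)$. Differentiate at $\lambda=1$ using \eqref{eq:perturb}, and let $t\to\infty$. Monotone convergence gives $\int\E_1|D_yT|\,dy=\E_1T$. Lemma \ref{lem:info} with $t_0=0$ now yields $\tau^*\ge1/(3\E_1T)$, and $\E_1T\sim2^dm$ follows from \eqref{eq:tail}.

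Next take $t_0=(1-2\eps)^{-d}2^dm$. We have $|D_y\widetilde T|\le(T-t_0)_+\ind\{|y|^d\le T\}$. The integral in Lemma \ref{lem:info} is thus at most $\E_1[T(T-t_0)_+]$, which tends to zero by \eqref{eq:tail} and Chernoff's inequality. Likewise $\E_1\widetilde T=t_0+o(1)$. Letting $\eps\to0$ gives $\liminf m\tau^*\ge2^{-d-1}$.

\subsection{Upper bound}
We construct radial scores for which $mg_1^\phi$ is close to $G_*=-2^{-d}\ind_{2B}$ and the other terms of \eqref{eq:tau} are negligible.

\begin{lemma}\label{lem:dense}
Let $G\in L^2(2B)$ be radial, with $\int G=\int|y|^2G=0$. Then $G$ is an $L^2$ limit of functions $\Pi b$, where $b$ is degenerate on $B^2$ and depends only on $|y_1|,|y_2|$.
\end{lemma}
\begin{proof}
Let $\gamma\in L^2(2B)$ be radial and orthogonal to all these $\Pi b$. It suffices to show that $\gamma$ lies in the span of $1$ and $|y|^2$. Write $\mathcal L$ for the Laplacian. If $w$ is a radial test function supported in $B$, then $b=\mathcal Lw\otimes\mathcal Lw$ is admissible and $\Pi b=\mathcal L^2(w*w)$.

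Let $W_s$ be the distribution with Fourier transform $\cos(s|\xi|)$. It is supported in $|s|B$, by finite propagation speed for the wave equation. Let $\rho$ be a radial mollifier supported in $\eps B$, and put $u=\mathcal L^2(\gamma*\rho*\rho)$. Taking $w=W_s*\rho$ gives $\langle u,W_s*W_s\rangle=0$ for $|s|<1-\eps$. Since $W_{2s}=2W_s*W_s-W_0*W_0$, we get $\langle u,W_t\rangle=0$ for $|t|<2-2\eps$.

Taking Fourier transforms shows that a radial test function is the mixture of the $W_t$ with respect to its one dimensional marginal. Since $u$ is radial, it therefore vanishes for $|y|<2-2\eps$. On this ball $\gamma*\rho*\rho$ is smooth, radial and biharmonic, and so is a combination of $1$ and $|y|^2$. Let $\eps\to0$.
\end{proof}

Choose a smooth $\chi$ with $\chi(0)=1$, $\chi(1)=0$, $\chi'$ compactly supported in $(0,1)$, and $\int v^{2/d}\chi'(v)\,dv=d$. This is possible because $\chi'$ may change sign. Put
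\[
G_\chi(y)=\int_0^1\big[2\chi'(v)\ind_B+v\chi''(v)\ell\big](v^{-1/d}y)\frac{dv}v .
\]
This function is radial, bounded and supported in $2B$. Since $\int|y|^2\ell=2\int_B|y|^2=2d/(d+2)$, integration by parts gives
\[
\int G_\chi=-1=\int G_*,\qquad\int|y|^2G_\chi=-\frac4{d+2}\int v^{2/d}\chi'\,dv=-\frac{4d}{d+2}=\int|y|^2G_* .
\]
Fix $\eps>0$. By Lemma \ref{lem:dense}, choose $b$ with $\|G_\chi+\Pi b-G_*\|<\eps$. Then choose a smooth probability density $\zeta$, compactly supported in $(0,1)$ and so close to $1$ that $G(y)=G_\chi(y)+\int\zeta(v)\Pi b(v^{-1/d}y)\,dv$ also satisfies $\|G-G_*\|<\eps$.

Let $\phi$ be the radial score \eqref{eq:scale} with $F=\chi(N/m)+U[C,b]$, where $c(k)=\zeta(k/m)$. By \eqref{eq:U}, the function $mg_1^\phi$ is given by \eqref{eq:g1} with the extra term $vC(mv)\Pi b$ in the bracket. As $m\to\infty$, the law of large numbers gives
\[
mA'(mv)\to\chi'(v),\qquad m^2A''(mv)\to\chi''(v),\qquad C(mv)\to\zeta(v).
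\]
All three functions are $O(e^{-v/8})$ uniformly in $m$, and the dilation multiplies $L^2$ norms by $\sqrt v$. By dominated convergence, $mg_1^\phi\to G$ in $L^2$.

The terms $q\ge2$ of \eqref{eq:tau} involve only $Sa_q$ with $q\ge2$ and $\Pi a_q$ with $q\ge3$. By Lemma \ref{lem:cost} their total is $O(m^{-2})$. Therefore $m\tau(\phi)\to\frac12\|G\|^2\le\frac12(2^{-d/2}+\eps)^2$. Let $\eps\to0$. \qed

\section{Proof of Theorem \ref{thm:high}}

We write $a\lesssim b$ for $a\le e^{o(d)}b$.

\subsection{Lower bound}\label{sec:low}

{\bf Localization.} Let $\Var\phi\le m^K$. Work at $\lambda=m+m^{0.9}$, and subtract a constant so that $\E_\lambda\phi=0$. Put $Y=|Z_m|^d$ and $F=\phi\,\ind\{Y\le1\}$. Then $F$ is local and $\E_\lambda F^2\le m^K$.

We have $\phi=\log Y+\psi$, where $\psi$ is scale invariant. Hence $\psi$ is independent of $Y$, its law does not depend on the intensity, and $\E\psi^2=m^{O(1)}$. Also $\lambda Y$ has the Gamma$(m)$ law, so $\P_\lambda(Y>1)\le\exp(-m^{0.8}/3)$ for large $m$. Since $5^d=m^{O(1)}$, \eqref{eq:crude} gives $\tau_\lambda(\phi-F)=O(e^{-\sqrt m})$. Differentiating the Gamma density gives the same bound for the first two derivatives of $\E_\lambda(\phi-F)$ in $\lambda$. It therefore suffices to bound $\tau=\tau_\lambda(F)$ from below. By \eqref{eq:perturb}, uniformly in $\phi$,
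\begin{equation}\label{eq:mass}
\lambda\int a_1=-1+o(1),\qquad\lambda^2\int a_2=1+o(1).
\end{equation}

\noindent{\bf Test functions.} For $q\ge1$ let $k_q$ be a symmetric, translation invariant function of $q+1$ points with $|k_q|\le1$, and let $k_0=0$. Suppose that
\[
\mathcal N(k)=\sum_{q\ge1}\frac{\lambda^q}{(q+1)!}\|k_q(0,\cdot)\|^2<\infty .
\]
We have $\langle Sa_q,k_q(0,\cdot)\rangle=(q+1)\int a_q\,k_q(0,\cdot)$ and $\langle\Pi a_{q+1},k_q(0,\cdot)\rangle=\int a_{q+1}k_q$. So Lemma \ref{lem:kernel} and Cauchy--Schwarz give
\begin{equation}\label{eq:dual}
\Big(\sum_{q\ge1}\frac{\lambda^q}{q!}\int_{B^q}a_q(y)\big[k_q(0,y)+k_{q-1}(y)\big]dy\Big)^2\le\tau\,\mathcal N(k).
\end{equation}
The rearrangement is valid because $\sum_q\lambda^q\|a_q\|/q!<\infty$ by \eqref{eq:fock}. We choose $k$ so that each bracket is constant.

\medskip\noindent{\bf Cliques.} Suppose $\mu<2$, since otherwise $\sup_q\Theta_q=\infty$. Let $k_q=(-1)^{q-1}\ind\{\text{all distances are at most }1\}$. The bracket is $1$ for $q=1$ and $0$ for $q\ge2$, so the left side of \eqref{eq:dual} is $1+o(1)$.

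On the support of $k_q$ we have $\sum_{i=0}^q|y_i-\bar y|^2\le q/2$, where $\bar y$ is the centroid. With $y_0=0$, this quadratic form has determinant $(q+1)^{-d}$. By Stirling's formula, for an absolute constant $L$,
\[
\|k_q(0,\cdot)\|^2\le\frac{V_{qd}}{V_d^q}\Big(\frac q2\Big)^{qd/2}(q+1)^{d/2}\le(L\sqrt d)^q\Big(\frac{q+1}{2^q}\Big)^{d/2}.
\]
The term $q=1$ of $\mathcal N(k)$ is exactly $\lambda/2$. Summing the others gives
\begin{equation}\label{eq:clique}
\frac{1-o(1)}\tau\le\frac\lambda2+e^{O(\sqrt d)}\sup_{q\ge2}\Theta_q^{d/2}\lesssim\sup_{q\ge1}\Theta_q^{d/2}.
\end{equation}

\noindent{\bf Pairs.} Let $t^2=\max\{1,4(1-\lambda^{-2/d})\}$, so that $\lambda\ell(y)\le1$ for $|y|>t$. Take $k_1=\ind\{|y_0-y_1|\le t\}$ and, for $q\ge2$,
\[
k_q=(-1)^q\,\ind\{\text{exactly one distance exceeds }1\text{, and it exceeds }t\}.
\]
The bracket is $1$ for $q=1,2$ and $0$ for $q\ge3$. By \eqref{eq:mass}, the left side of \eqref{eq:dual} is $\frac14+o(1)$. On the support of $k_q$, the other $q-1$ points are within distance $1$ of both ends of the long pair. Hence $\|k_q(0,\cdot)\|^2\le\binom{q+1}2\int_{|y|>t}\ell^{q-1}$, and
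\[
\mathcal N(k)\le\frac\lambda2\Big(t^d+\int_{|y|>t}(e^{\lambda\ell}-1)\Big)\le\lambda t^d+\lambda^2\int_{|y|>t}\ell .
\]
Here $\lambda t^d\lesssim\max\{\mu,4(\mu-1)\}^{d/2}\le\Theta_{\rm pair}^{d/2}$. If $\mu\le2$, bound the last term by $\lambda^2$. If $\mu>2$, then $t>\sqrt2$ and $s^2(1-s^2/4)$ decreases on $[t,2]$. Polar coordinates then give $\int_{|y|>t}\ell\le d\,t^d(1-t^2/4)^{d/2}=d\,t^d/\lambda$. In both cases $1/\tau\lesssim\Theta_{\rm pair}^{d/2}$. Together with \eqref{eq:clique}, this proves the lower bound.

\subsection{Upper bound}

If $\mu<2$, let $Q$ maximize $\Theta_q$ over $q\ge1$. If $\mu\ge2$, fix $Q$ with $\Theta_Q\ge\Theta_{\rm pair}$. The ratios $\Theta_{q+1}/\Theta_q$ decrease to $\mu/2$, so in both cases $\Theta_q\ge\Theta_1=\mu$ for $1\le q\le Q$.

\medskip\noindent{\bf Simplices.} Let $\kappa_Q$ be the uniform probability density on the set of $(y_1,\dots,y_Q)$ such that all distances among $0,y_1,\dots,y_Q$ lie in $[1-1/d,1]$. Let $\kappa_q$ be the marginal density of $q$ of the points, with $\kappa_0=1$. It is a symmetric, translation invariant function of $(0,y_1,\dots,y_q)$. Hence
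\begin{equation}\label{eq:kappa}
S\kappa_q=(q+1)\kappa_q,\qquad\Pi\kappa_q=\kappa_{q-1}.
\end{equation}

Given $i+1$ admissible vertices, describe the next one by its projection on their affine span and its height above that span. Near the regular position, its $i+1$ distances are smooth coordinates for these data. So the admissible projections and heights form a set of $(i+1)$-dimensional measure of order $d^{-i-1}$. On this set the height is $h_i+O(1/d)$, where $h_i^2=(i+2)/(2i+2)$. Since $V_{d-i}/V_d=e^{o(d)}$, the admissible positions of the new vertex have measure $e^{o(d)}h_i^d$, uniformly in the given vertices. As $\prod_{i<q}h_i^2=(q+1)/2^q$, we obtain for $1\le q\le Q$
\begin{equation}\label{eq:kappanorm}
\|\kappa_q\|^2\le\sup\kappa_q\lesssim m^q\,\Theta_q^{-d/2}\lesssim m^{q-1}.
\end{equation}

\noindent{\bf Telescoping.} Choose $C_Q\in\cC$ with $m^{-1}\int(\lambda/m)^{Q-1}C_Q\,d\lambda=-1$. A bounded multiple of $c(k)=\zeta(k/m)$ will do, for any smooth probability density $\zeta$ compactly supported in $(0,1)$. Put $C_q=(\lambda/m)^{Q-q}C_Q\in\cC$. By the normalization, there is a base term $c_0(N)$ with $mA'=C_1$. Consider the target kernels
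\[
a_q^*=(-1)^{q-1}q!\,m^{-q}C_q(\lambda)\,\kappa_q\quad(1\le q\le Q),\qquad a_q^*=0\quad(q>Q).
\]
By \eqref{eq:kappa}, $Sa_q^*+\lambda\Pi a_{q+1}^*=0$ for all $q\ne Q$. Only $Sa_Q^*$ survives.

To approximate these kernels, note that $\kappa_q^\circ(y)=\sum_{I\subset[q]}(-1)^{q-|I|}\kappa_{|I|}(y_I)$ is degenerate on $B^q$. Put
\[
F_0=c_0(N)+\sum_{q=1}^Q(-1)^{q-1}q!\,U[C_q,\kappa_q^\circ].
\]
By \eqref{eq:U}, the first kernel of $F_0$ is $a_1^*$. The second is $a_2^*+m^{-2}(E_1r_1+E_2r_2)$, where $E_1,E_2\in\cC$, $r_1=1$ and $r_2=\kappa_1(y_1)+\kappa_1(y_2)$ on $B^2$. Both $r_i$ depend only on $|y_1|,|y_2|$, and $\sup r_i\lesssim1$.

\medskip\noindent{\bf Wide angles.} Define $\vartheta\in[\pi/2,\pi)$ by $\cos^2(\vartheta/2)=1/\max(\mu,2)$. Let $p=e^{o(d)}\sin^d\vartheta$ be the probability that two uniform directions make an angle of at least $\vartheta$. On $B^2$ put $\omega=p^{-1}\ind\{\angle(y_1,y_2)\ge\vartheta\}$.

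The function $\Pi\omega$ is a probability density. Moreover $p\,\Pi\omega(y)$ is the measure of the set of $x\in B\cap(B+y)$ from which the segment $[0,y]$ subtends an angle of at least $\vartheta$. The altitude from such an $x$ meets the segment, and it makes an angle of at least $\vartheta/2$ with a side of length at most $1$. So $x$ lies in a cylinder of radius $\cos(\vartheta/2)$ and length at most $2$. This gives
\[
\|\omega\|^2=1/p\lesssim(\sin\vartheta)^{-d},\qquad\|\Pi\omega\|^2\le\sup\Pi\omega\lesssim\big(2\sin(\vartheta/2)\big)^{-d}.
\]
Substituting the value of $\vartheta$ yields
\begin{equation}\label{eq:omega}
m^{-2}\|\omega\|^2+m^{-1}\|\Pi\omega\|^2\lesssim\Theta_{\rm pair}^{-d/2}.
\end{equation}
Since $\omega$ averages to $1$ over either direction, $r_i(\omega-1)$ is degenerate. Let $\phi$ be the score \eqref{eq:scale} with
\[
F=F_0+U[E_1,r_1(\omega-1)]+U[E_2,r_2(\omega-1)].
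\]

\noindent{\bf The total.} By \eqref{eq:U}, the kernels of $F$ are the sum of the $a_q^*$ and a bounded number of further families. Lemma \ref{lem:cost} bounds the square of each contribution to \eqref{eq:mink} as follows, up to factors $e^{o(d)}$.
\begin{itemize}
\item The surviving term $Sa_Q^*$ gives $m^{-Q}\|\kappa_Q\|^2\lesssim\Theta_Q^{-d/2}$.
\item The profiles $r_i\omega$ at level $2$ give the left side of \eqref{eq:omega}.
\item The profiles $r_i(\omega-1)$ from level $3$ give $m^{-3}\|\omega\|^2+m^{-2}(\|\Pi\omega\|^2+\|\ell\|^2)\lesssim\Theta_{\rm pair}^{-d/2}+m^{-2}$.
\item The profiles $\ind_B$ and $\kappa_1$, from level $3$ or higher, give $m^{-2}$.
\item The profiles $\kappa_i$ with $2\le i\le Q$, from level $i+1$ or higher, give $m^{-i-1}\|\kappa_i\|^2+m^{-i}\|\kappa_{i-1}\|^2$. This is $\lesssim m^{-2}$ by \eqref{eq:kappanorm}.
\end{itemize}
Since $\Theta_{\rm pair}\le\mu^2$, we conclude that $\tau(\phi)\lesssim\Theta_Q^{-d/2}+\Theta_{\rm pair}^{-d/2}\lesssim\Theta^{-d/2}$.

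For $\Var\phi$ the same estimates apply, except that each $a_q^*$ now contributes $m^{-q}\|\kappa_q\|^2\lesssim m^{-1}$. Hence $\Var\phi\to0$, and $\phi$ meets the moment restriction for large $d$. \qed

\section{Proof of Theorem \ref{thm:dir}}

\subsection{Upper bound}
Take the base term $\chi(N/m)$, where $\chi$ decreases smoothly from $1$ to $0$ inside $(1-\eps,1)$. Its score is a convex combination of KL scores, with variance $O(1/m)$. We have $A(\lambda)=\P(\Gamma>\lambda)$ for a mixture $\Gamma$ of Gamma$(k)$ laws with $k\ge(1-\eps)m$, and $g_1^{F,\lambda}=2A'\ind_B+\lambda A''\ell$. By \eqref{eq:mink} and Lemma \ref{lem:cost}, using the profile $\ind_{B^2}$ from level $2$,
\[
\sqrt{\tau(\phi)}\le\sqrt2\,\E\,\Gamma^{-1/2}+O\big(m^{-1/2}\|\ell\|+m^{-1}\big).
\]
Also $\|\ell\|^2\le2^{-d}+\sup_{|y|\ge1/2}\ell(y)\to0$. Thus $\limsup m\tau(\phi)\le2/(1-\eps)$, which gives both upper bounds.

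\subsection{Lower bounds}
If $\mu<4/3$, then $\sup_{q\ge2}\Theta_q<\mu$. So \eqref{eq:clique} gives $\liminf m\tau_K^*\ge2$.

Now let $\mu<16/9$ and let $\phi$ be radial. Localize it as in Section \ref{sec:low}. Each kernel $a_q$ then depends only on the norms of its arguments, and we call such functions radial.

\begin{lemma}\label{lem:radial}
Let $d\ge3$ and $q\ge1$. If $a\in L^2(B^q)$ and $a'\in L^2(B^{q+1})$ are symmetric and radial, then
\[
\langle Sa,a\rangle\ge(1-q/d)\|a\|^2,\qquad|\langle\Pi a',a\rangle|\le\beta\,\|a'\|\,\|a\|,
\]
where $\beta^2=d\,(V_{d-1}/V_d)^2(3/4)^{d-3}$.
\end{lemma}
\begin{proof}
For a radial function $w$ of any number of points, $\langle w,w(\cdot-x)\rangle$ depends only on $|x|$. Add the translates of $w$ by the $d+1$ vertices of a regular simplex of side $|x|$. The squared norm of the sum is nonnegative, so $\langle w,w(\cdot-x)\rangle\ge-\|w\|^2/d$. In the term $i\ge1$ of $\langle Sa,a\rangle$, apply this with $x=y_i$ and $w=a(y_i,\cdot)$, and integrate over $y_i$. Each of these $q$ terms is at least $-\|a\|^2/d$, and the term $i=0$ equals $\|a\|^2$.

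For the second bound, let $\sigma(s)\le1$ be the norm of translation by a vector of length $s\le1$, compressed to the radial functions in $L^2(B)$. Use the axial coordinate $u$ and the distance $h$ from the axis. Put $r^2=u^2+h^2$ and $r'^2=(u-s)^2+h^2$, so that $du\,dh=rr'\,dr\,dr'/(sh)$. For $r,r'\le1$,
\[
\frac{h^4}{(rr')^2}\le(1-u^2)\big(1-(u-s)^2\big)\le(1-s^2/4)^2 .
\]
So for radial $w,w'\in L^2(B)$ and $|x|=s$,
\begin{align*}
|\langle w,w'(\cdot-x)\rangle|&\le\frac{(d-1)V_{d-1}}{sV_d}\iint|w(r)w'(r')|\,h^{d-3}rr'\,dr\,dr'\\
&\le\frac{V_{d-1}}{sV_d}(1-s^2/4)^{(d-3)/2}\|w\|\,\|w'\| .
\end{align*}
The last step uses $\int_0^1|w|r^{(d-1)/2}dr\le\|w\|/\sqrt d$. Since $s(1-s^2/4)\le3/4$ on $[0,1]$, we get $\int_B\sigma(|x|)^2dx\le\beta^2$. Translating $q$ points simultaneously corresponds to the $q$-th tensor power, whose norm is $\sigma^q\le\sigma$. Hence
\[
|\langle\Pi a',a\rangle|\le\|a\|\int_B\sigma(|x|)\,\|a'(x,\cdot)\|\,dx\le\beta\,\|a\|\,\|a'\| .\qedhere
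\]
\end{proof}

Put $\alpha_q=\lambda^{q/2}\|a_q\|$ and $\theta=\beta\sqrt\lambda$. Then $\theta^2=(9\mu/16)^{d/2+o(d)}$, so $\theta\le m^{-\gamma}$ for some fixed $\gamma>0$ and all large $d$. Take the inner product of $g_q=Sa_q+\lambda\Pi a_{q+1}$ with $a_q$. By Lemma \ref{lem:radial} and \eqref{eq:tau},
\[
\alpha_q\le2\sqrt{(q+1)!\,\tau}+2\theta\,\alpha_{q+1}\qquad(q\le d/2).
\]
Also $\alpha_q^2\le q!\,m^K$ by \eqref{eq:fock}. Iterating a fixed number of times, depending only on $K$ and $\gamma$, gives $\alpha_2=O(\sqrt\tau+m^{-1})$.

Finally take the inner product of $g_1$ with $\ind_B$. Since $\langle Sa_1,\ind_B\rangle=2\int a_1$, \eqref{eq:mass} and Lemma \ref{lem:radial} give
\[
\frac{2-o(1)}{\sqrt\lambda}\le\sqrt{2\tau}+\theta\alpha_2=(\sqrt2+o(1))\sqrt\tau+o(m^{-1}).
\]
As $\lambda\sim m$, this proves $\liminf m\tau_K^{\rm rad}\ge2$. \qed

\end{document}
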